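\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\SSS}{\mathcal{S}}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\e}{\epsilon}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\tD}{\widetilde{\Delta}_n}
\newcommand{\pf}{\noindent\textbf{Proof}: }
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}[section]
\newtheorem{propo}{Proposition}[section]
\newtheorem{fact}{Fact}[section]
\numberwithin{equation}{section}

\title{A uniform functional limit law for empirical increments
in growing dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
When $nh_n\sim c\log n$, the increments of the empirical distribution
function over cubes of volume $h_n$ fill out an entropy ball whose radius
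is the same in every fixed dimension $d$. We determine what happens when
$d$ grows with $n$. For uniform samples this law survives if and only if
$d=o(\log n/\log\log n)$. It holds with no restriction on $d$ once $\log n$
is replaced by
$$\log(1/h_n)+d\log\log(1/h_n).$$
Both facts follow from a functional limit law for the translates of an
arbitrary convex body, valid in the Poisson and Gaussian regimes, whose
normalisation is given by the polar projection body. We deduce the exact
uniform error of the associated density estimator, and a necessary and
sufficient condition for its uniform consistency.
\end{abstract}

\section{Introduction and statement of the results}
Let $Z_1,\ldots,Z_n$ be independent random vectors with a common density
$f$ on $\R^d$, and write $\lambda$ for the Lebesgue measure. Take a convex
body $K$ of volume one, a nonempty compact set $H$ and a bandwidth
$0<h_n<1$, and put $r_n:=h_n^{1/d}$. The sets $z+r_nK$, $z\in H$, will be
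called windows. The density estimator with kernel $1_K$ and its mean are
$$f_n(z):=\frac{1}{nh_n}\sum_{i=1}^n1_K\Big(\frac{Z_i-z}{r_n}\Big),
\qquad \bar f(z):=\E f_n(z).$$
The arrangement of the sample inside a window is recorded by the increment
$$\Delta_n(z,C):=\frac{1}{nh_n\bar f(z)}\sum_{i=1}^n
1_{K\cap C}\Big(\frac{Z_i-z}{r_n}\Big),\qquad C\in\CC.$$
Here $\CC$ is a translation invariant class of Borel sets, one of which
contains $K$, with Vapnik--Chervonenkis (VC) dimension at most $V$, where
$V\ge1$. We suppose that $\CC$ is pointwise separable, meaning that its
members are pointwise limits of sequences from a countable subclass. We
write $\|\cdot\|$ for the sup-norm over $\CC$. In the \emph{cubic case},
$K=[0,1]^d$ and $\CC$ consists of the orthants
$\prod_j(-\infty,s_j]$. Then $V=d$, and the $\Delta_n(z,\cdot)$ are the
usual increments of the empirical distribution function.

Let $\hh(x):=x\log x-x+1$ for $x\ge0$, with $\hh(0)=1$. For $a>0$ define
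$$\Gamma_a:=\Big\{g:C\mapsto\int_{K\cap C}g'\,d\lambda,\quad g'\ge0,\
\int_K\hh(g')\,d\lambda\le1/a\Big\}.$$
The Erd\H{o}s--R\'enyi conditions on the bandwidth are
\begin{itemize}
\item[] $(HVE1)$\quad $h_n\downarrow0$ and $nh_n\uparrow\infty$,
\item[] $(HVE2)$\quad $nh_n/\log n\to c\in(0,\infty)$.
\end{itemize}
The next theorem is due to Deheuvels and Mason \cite{DM} for uniform
samples on the line, and to Varron \cite{Varron} in general.

\begin{theo}[Deheuvels and Mason; Varron]\label{T1}
Consider the cubic case in a fixed dimension. Let $H$ be a cube, and let
$f$ be continuous and positive near $H$. Under $(HVE1)$--$(HVE2)$, almost
surely,
\begin{align*}
(i)\quad&\inf_{z'\in H}\|\Delta_n(z',\cdot)-g\|\to0\quad
\text{for all }z\in H\text{ and }g\in\Gamma_{cf(z)},\\
(ii)\quad&\sup_{z\in H}\ \inf_{g\in\Gamma_{cf(z)}}
\|\Delta_n(z,\cdot)-g\|\to0.
\end{align*}
\end{theo}

The bound $1/(cf(z))$ on the entropy does not involve $d$. We ask how fast
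$d$ may grow before this ceases to be true, and what replaces $\log n$ from
then on. Accordingly, we now allow all of $d$, $K$, $H$, $f$, $\CC$ and $V$
to depend on $n$.

The answer depends on the shape of the window. For $u\in\R^d$, let $|u|_K$
be the Euclidean length of $u$ multiplied by the $(d-1)$-dimensional volume
of the projection of $K$ on $u^\perp$. This is a norm, and its unit ball
$P$ is the \emph{polar projection body} of $K$ (see \cite{Schneider}). Set
\begin{equation}\label{ell}
\ell_n:=\log\frac{\lambda(H+r_nP)}{\lambda(r_nP)},\qquad
c_n:=\frac{nh_n}{\ell_n}.
\end{equation}
Our assumptions are the following.
\begin{itemize}
\item[] $(Hf)$\quad For a constant $\beta\ge1$, $f\le\beta$ on $H+r_nK$ and
$\bar f\ge1/\beta$ on $H$. Moreover,
$\sup_{z\in H}\int_K|f(z+r_nx)-\bar f(z)|\,dx\to0$.
\item[] $(HD)$\quad $h_n\to0$ and $\ell_n/(d+V)\to\infty$.
\end{itemize}
Replacing $P$ by $2P$ would change $\ell_n$ by $O(d)$, which is negligible
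under $(HD)$. No regularity is required of $H$ or of the boundary of $K$.
To cover large bandwidths as well, we remove the bias by setting
$$\tD(z,C):=\Delta_n(z,C)-\E\Delta_n(z,C)+\lambda(K\cap C).$$
By $(Hf)$, $\|\tD(z,\cdot)-\Delta_n(z,\cdot)\|\to0$ uniformly on $H$. The
two processes coincide when $f$ is constant on the window.

\begin{theo}\label{T2}
Assume $(Hf)$, $(HD)$ and $\liminf c_n>0$. For each $\e>0$ there exists
$\gamma>0$ such that, for all large $n$, the following assertions hold on
an event of probability at least $1-e^{-\gamma\ell_n}$.
\begin{itemize}
\item[(i)] For each $g\in\bigcap_{z\in H}\Gamma_{c_n\bar f(z)}$ there is
$z'\in H$ with $\|\tD(z',\cdot)-g\|\le\e c_n^{-1/2}$.
\item[(ii)] For each $z\in H$ there is $g\in\Gamma_{c_n\bar f(z)}$ with
$\|\tD(z,\cdot)-g\|\le\e c_n^{-1/2}$.
\end{itemize}
\end{theo}

The sets $\Gamma_{c_n\bar f(z)}$ have diameter of order $c_n^{-1/2}$, so
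the theorem is exact to first order both when $c_n$ is bounded and when
$c_n\to\infty$. If $d$, $K$ and $H$ are fixed and $\lambda(H)>0$, then
$\ell_n\sim\log(1/h_n)$. Applying (i) to small subcubes of $H$, one
recovers Theorem \ref{T1} in probability. Our first corollary settles the
question above for uniform samples.

\begin{coro}\label{C1}
Let $(U_{i,j})$ be independent and uniform on $[0,1]$, and let $(d_n)$ be
any sequence of positive integers. At stage $n$, take
$Z_i=(U_{i,1},\ldots,U_{i,d_n})$ and $H=[0,1-r_n]^{d_n}$, in the cubic
case. Assume $(HVE1)$. Then
\begin{equation}\label{Ln}
\ell_n\sim L_n:=\log(1/h_n)+d_n\log\log(1/h_n).
\end{equation}
\begin{itemize}
\item[(a)] If $nh_n/L_n\to a\in(0,\infty)$, the Hausdorff distance between
$\{\Delta_n(z,\cdot):z\in H\}$ and $\Gamma_a$ tends to zero almost surely.
\item[(b)] Assume $(HVE2)$. If $d_n\log\log n/\log n\to\xi<\infty$, then
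(a) applies with $a=c/(1+\xi)$. The Hausdorff distance to $\Gamma_c$ tends
to zero, almost surely or in probability, if and only if
$d_n=o(\log n/\log\log n)$.
\end{itemize}
\end{coro}

Write $[x_-(a),x_+(a)]:=\{x\ge0:\hh(x)\le1/a\}$. In the next statement
$\CC=\{\R^d\}$, $V=1$, and random limits are in probability.

\begin{coro}\label{C2}
Assume $(Hf)$ and $(HD)$.
\begin{itemize}
\item[(a)] $\sup_H|f_n-\bar f|\to0$ if and only if
$nh_n/\ell_n\to\infty$. In that case
$$\sqrt{\frac{nh_n}{2\ell_n}}\ \sup_{z\in H}
\frac{|f_n(z)-\bar f(z)|}{\bar f(z)^{1/2}}\to1.$$
\item[(b)] If $\bar f=1$ on $H$ and $c_n\to a\in(0,\infty)$, then
$\inf_Hf_n\to x_-(a)$ and $\sup_Hf_n\to x_+(a)$.
\end{itemize}
\end{coro}

\noindent\textbf{Remark 1 (the shape of the window).} Suppose that $H$ is
convex and contains a translate of $r_nK$. Lemma \ref{cov} below gives
$P\subset K-K$, so that $\lambda(H+r_nP)\le8^d\lambda(H)$ by the
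Rogers--Shephard inequality. Hence
$$\ell_n=\log\big(\lambda(H)/h_n\big)+\log\big(1/\lambda(P)\big)+O(d).$$
Let $\kappa_d$ be the volume of the Euclidean unit ball. The projection
inequalities of Zhang and Petty (see \cite{Schneider}) state that
$\binom{2d}{d}d^{-d}\le\lambda(P)\le(\kappa_d/\kappa_{d-1})^d$. Thus
$$\tfrac12d\log d-O(d)\le\log\big(1/\lambda(P)\big)\le d\log d.$$
Up to $O(d)$, ellipsoids attain the lower bound and cubes attain the upper
one. For example, let $Z_1$ be uniform on the centred ball $D$ of volume
one, with $H=D/2$, $r_n=1/5$ and $d\to\infty$. The estimators built on
$K=D$ and on $K=[-\frac12,\frac12]^d$ have the same law at each point of
$H$. Yet, if $nh_n/(d\log d)\to\infty$, the uniform error of the second is
asymptotically $\sqrt2$ times that of the first.

\medskip
\noindent\textbf{Remark 2 (earlier work).} In fixed dimension, the Gaussian
counterpart of Theorem \ref{T1} is due to Mason \cite{Mason}. The dimension
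is then visible only at second order, as in the term $(d-1)\log\log n$ of
Janson's theorem on maximal spacings \cite{Janson}; see Chan \cite{Chan}
for moving sums. The bounds with explicit dimension that are customary in
statistics come from VC theory, and have $d\log n$ or $d\log(1/h_n)$ in
place of $\ell_n$ (see, e.g., \cite{CD}). Biroli and M\'ezard \cite{BM}
study kernel estimators at a single point when $d$ is of order $\log n$.

The closest results in growing dimension concern empty windows. The orders
$d\log d$ and $\frac12d\log d$ occur in the random coverings of Erd\H{o}s
and Rogers \cite{ER} and of Dumer \cite{Dumer}. Bukh, Gao, Liu, Pikhurko
and Sun \cite{Bukh} showed that they cannot be lowered for random coverings
by cubes and by balls respectively, and bounded the multiplicity of such
ball coverings from above. Litvak and Livshyts \cite{LL} showed that a
constant multiple of $L_n/h_n$ random points suffices to meet all boxes of
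volume $h_n$. We know of no earlier functional limit law for these
increments in growing dimension.

\medskip
The main obstacle in Theorem \ref{T2} is the passage from finitely many
windows to all of them. The translates of a convex body can have infinite
VC dimension, even in $\R^3$ \cite{NT}. Brackets made of homothetic copies
of $K$ only tolerate translations of size $K/d$. This can add a multiple of
$d\log d$ to the entropy, which under $(HD)$ may far exceed $\ell_n$. In
\S\ref{S2} we construct brackets that tolerate translations of size $P$,
at the price of exponentially small exceptional sets. In \S\ref{S3} we
derive deviation bounds for the increments. The two parts of Theorem
\ref{T2} are proved in \S\ref{S4} and \S\ref{S5}, and the corollaries in
\S\ref{S6}.

\section{Approximations of the translates of a convex body}\label{S2}
Until the end of \S\ref{S5} we divide $H$ and the $Z_i$ by $r_n$, keeping
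the same letters. The windows become $W_z:=z+K$, and
$\ell:=\ell_n=\log(\lambda(H+P)/\lambda(P))$. The letter $A$ denotes
absolute constants, which may change from line to line. We use freely
Pr\'ekopa's theorem that a convolution of log-concave functions is
log-concave.

\subsection{Overlaps and nets}
The following inequalities are known (see \cite{Schm}).

\begin{lem}\label{cov}
For all $u\in\R^d$, $\ 1-|u|_K\le\lambda(K\cap(K+u))\le e^{-|u|_K}$.
\end{lem}
\pf A chord of $K$ parallel to $u$, of length $x$, meets
$K\setminus(K+tu)$ in a set of length $\min(x,t|u|)$. Hence
$\lambda(K\setminus(K+tu))$ is at most $t|u|_K$, and is equivalent to
$t|u|_K$ as $t\downarrow0$. The first fact gives the lower bound. By the
second, the concave function $t\mapsto\log\lambda(K\cap(K+tu))$, which
vanishes at $0$, has right derivative $-|u|_K$ there. This gives the upper
bound. $\Box$

\medskip
Let $G\subset P$ be a symmetric convex body, and let $T$ be a maximal
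subset of $H$ whose nonzero differences lie outside $G$. The sets $y+G/2$,
$y\in T$, are disjoint and contained in $H+P$. Therefore
\begin{equation}\label{net}
H\subset T+G\quad\text{and}\quad \#T\le2^de^{\ell}\lambda(P)/\lambda(G).
\end{equation}
Likewise, let $T$ be a maximal subset of $H$ whose points are at
$|\cdot|_K$-distance greater than $R$ from each other. Then
$H+P\subset T+(R+1)P$, so that
\begin{equation}\label{pack}
\#T\ge e^{\ell}(R+1)^{-d}.
\end{equation}

\subsection{One approximation step}
A translation by $u\in\e P$ displaces a volume of order $\e$. We show that,
for a typical $u$, a safety margin of volume $O(t\e)$ absorbs all of it
except a volume $e^{-t}$. The margins are level sets of a smoothed
indicator, a function akin to the local conductance of \cite{KLS}.

\begin{lem}\label{step}
Let $t\ge1$ and $0<\e\le1/(1000t)$. Let $B$ be a convex body with
$\lambda(B\sd K)\le\e$, and let $U$ be uniform on $\e P$. There exist
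convex bodies $B^+$ and $B^-$ such that
$\lambda(B^\pm\sd K)\le1000t\e$ and
$$\E\lambda\big((B+U)\setminus B^+\big)\le e^{-t},\qquad
\E\lambda\big(B^-\setminus(B+U)\big)\le e^{-t}.$$
\end{lem}
\pf The function $p(x):=\PP(x\in B+U)$ is continuous and log-concave, with
compact support. By Lemma \ref{cov},
$$\int|p-1_K|\,d\lambda\le\E\lambda\big((B+U)\sd K\big)\le3\e.$$
Put $D_s:=\{p\ge e^{-s}\}$ and $v(s):=\lambda(D_s)$. For $s=1,2$ we have
$|p-1_K|\ge e^{-2}$ on $D_s\sd K$, whence
\begin{equation}\label{D12}
\lambda(D_s\sd K)\le23\e\quad\text{and}\quad|\log v(s)|\le25\e,
\qquad s=1,2.
\end{equation}
As $p$ is log-concave, $(1-a)D_s+aD_{s'}\subset D_{(1-a)s+as'}$ for
$0\le a\le1$. By the Brunn--Minkowski inequality, $\log v$ is concave on
$[1,\infty)$. With (\ref{D12}) this gives $v(s)\le e^{50\e s}$ for $s\ge2$.

Take $B^+:=D_{4t}$. Since $B^+\supset D_1$,
$$\lambda(B^+\sd K)\le23\e+v(4t)-v(1)\le46\e+e^{200t\e}-1\le1000t\e.$$
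Moreover,
$$\E\lambda\big((B+U)\setminus B^+\big)=\int_{\{p<e^{-4t}\}}p\,d\lambda
\le\int_{4t}^\infty e^{-s}v(s)\,ds\le2e^{-2t}\le e^{-t}.$$

Next take $B^-:=\{p\ge1-e^{-t}/3\}$. It is a convex subset of $D_1$, so
that $\lambda(B^-\setminus K)\le23\e$ and
$$\E\lambda\big(B^-\setminus(B+U)\big)=\int_{B^-}(1-p)\,d\lambda
\le v(1)e^{-t}/3\le e^{-t}.$$
It remains to bound $\lambda(K\setminus B^-)$. The set
$Q_x:=\{u:x+u\in B,\ x-u\in B\}$ is convex and symmetric, and Lemma
\ref{cov} gives
$$\int_K\PP(tU\notin Q_x)\,dx\le2\E\lambda\big(K\setminus(B+tU)\big)
\le2(t+1)\e\le4t\e.$$
Hence $\PP(tU\in Q_x)\ge9/10$ for all $x\in K$ outside a set of volume at
most $40t\e$. Borell's lemma \cite{Borell} states that, if a symmetric
convex set $Q$ has mass $a>1/2$ under a log-concave law, then the
complement of $tQ$ has mass at most $a((1-a)/a)^{(t+1)/2}$. Applied to
$Q=Q_x/t$, it gives
$$1-p(x)\le\PP(U\notin Q_x)\le3^{-t-1}\le e^{-t}/3$$
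for these $x$. Thus $\lambda(K\setminus B^-)\le40t\e$. $\Box$

\subsection{Brackets with exceptional sets}
We now iterate Lemma \ref{step}. In the resulting statement, the logarithm
of the number of sets of level $j$ grows like $j^2$, while the logarithm of
their inverse volume grows like $2^j$. The number of levels will therefore
play no role.

\begin{propo}\label{brackets}
For each $t\ge1$ there exist a finite set $T\subset H$, a map
$\tau:H\to T$ and finite families $\SSS_0,\ldots,\SSS_{J-1}$ of Borel sets
with the following properties.
\begin{enumerate}
\item $\log\#T\le\ell+Adt$, and $|z-\tau z|_K\le e^{-t}$ for all $z\in H$.
\item $\log\#\SSS_j\le\ell+A(j+1)^2dt$, and $\lambda(S)\le18\exp(-2^jt)$
for all $S\in\SSS_j$.
\item For each $z\in H$ there are sets $S_j\in\SSS_j$ with
$W_z\sd W_{\tau z}\subset\bigcup_{j<J}S_j$.
\end{enumerate}
\end{propo}
\pf Put $t_j:=2^jt$, $\e_{-1}:=e^{-t}$ and $\e_j:=\e_{j-1}/(1000t_j)$ for
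$j\ge0$. Then $\log(1/\e_j)\le A(j+1)^2t$ and $\sum_{j\ge0}\e_j\le e^{-t}$.
We construct, by downward induction, convex bodies $B_j^\pm$ satisfying
\begin{equation}\label{close}
\lambda(B_j^\pm\sd K)\le\e_{j-1},\qquad0\le j\le J.
\end{equation}
At the last level, set $G_J:=\e_JP$, $B_J^+:=K+G_J$ and
$B_J^-:=\{x:x+G_J\subset K\}$. Then
\begin{equation}\label{exact}
B_J^-\subset K+u\subset B_J^+\quad\text{for all }u\in G_J.
\end{equation}
The volume of $B_J^+\setminus B_J^-$ is $O(\e_J)$, with a constant
depending on $K$. Since $\e_{J-1}/\e_J\to\infty$, we can fix $J\ge1$ so
large that (\ref{close}) holds for $j=J$.

For $j<J$, apply Lemma \ref{step} with parameters $t_j$ and $\e_j$, and
put $B_j^+:=(B_{j+1}^+)^+$ and $B_j^-:=(B_{j+1}^-)^-$. This preserves
(\ref{close}). Let $G_j$ be the set of $u\in\e_jP$ such that both $u$ and
$-u$ satisfy
\begin{equation}\label{good}
\lambda\big((B_{j+1}^++u)\setminus B_j^+\big)\le8e^{-t_j},\qquad
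\lambda\big(B_j^-\setminus(B_{j+1}^-+u)\big)\le8e^{-t_j}.
\end{equation}
By Markov's inequality, $\lambda(G_j)\ge\frac12\lambda(\e_jP)$. Each
condition in (\ref{good}) is a lower bound on the volume of the
intersection of two convex bodies, which is a log-concave function of $u$.
Hence $G_j$ is a symmetric convex body. By (\ref{net}) there are, for
$0\le j\le J$, sets $T_j\subset H$ and maps $\pi_j:H\to T_j$ with
$$z-\pi_jz\in G_j\quad(z\in H),\qquad \#T_j\le2^{d+1}\e_j^{-d}e^{\ell}.$$

For $j<J$ and $y\in T_{j+1}$, write $y':=\pi_jy$ and
$$S_j(y):=\big[(y+B_{j+1}^+)\setminus(y'+B_j^+)\big]\cup
\big[(y'+B_j^-)\setminus(y+B_{j+1}^-)\big].$$
When $j=0$, add to this set the translate by $y'$ of
$(B_0^+\setminus K)\cup(K\setminus B_0^-)$. By (\ref{close}) and
(\ref{good}), the families $\SSS_j:=\{S_j(y):y\in T_{j+1}\}$ have property
2.

Given $z\in H$, put $z_J:=\pi_Jz$ and $z_j:=\pi_jz_{j+1}$ for $j<J$. Then
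$T:=T_0$ and $\tau z:=z_0$ have property 1. Finally, let $x$ lie in none of
the sets $S_j(z_{j+1})$. If $x\in W_z$, then $x\in z_J+B_J^+$ by
(\ref{exact}). It follows that $x\in z_j+B_j^+$ for $j=J-1,\ldots,0$ in
turn, and then that $x\in W_{z_0}$. If $x\in W_{z_0}$, then
$x\in z_j+B_j^-$ for $j=0,\ldots,J$ in turn, and $x\in W_z$ by
(\ref{exact}). This proves property 3. $\Box$

\section{Deviation bounds for the increments}\label{S3}
\subsection{Notation and preliminary inequalities}
In \S\ref{S3}--\S\ref{S5} the assumptions of Theorem \ref{T2} are in force.
The theorem states that the upper limit of $\ell_n^{-1}$ times the
logarithm of a failure probability is negative. By passing to
subsequences, we may therefore assume that $c_n$ converges in $(0,\infty]$.
Put
$$N:=nh_n,\qquad\theta:=c_n^{-1/2},\qquad
b:=\sqrt{N\ell}=N\theta=\ell/\theta,$$
and let $\theta_0$ be a constant with $\theta\le\theta_0$. Let $\eta$ be
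the restriction of $\sum_{i\le n}\delta_{Z_i}$ to $H+K$, and set
$\nu:=\E\eta$, $\alpha:=\eta-\nu$ and $N_z:=\nu(W_z)$. By $(Hf)$, the
density $\rho$ of $\nu$ satisfies, uniformly in $z\in H$,
\begin{equation}\label{flat}
\rho\le\beta N,\qquad N/\beta\le N_z\le\beta N,\qquad
\int_{W_z}|\rho-N_z|\,d\lambda=o(N).
\end{equation}
For a signed measure $m$ we write $m(\psi):=\int\psi\,dm$ and
$\|m\|_S:=\sup_{C\in\CC}|m(S\cap C)|$. Suppose that $g'=1+\chi$ on $K$, and
let $\chi_z:=\chi(\cdot-z)$, extended by zero outside $W_z$. As $\CC$ is
translation invariant,
\begin{equation}\label{dict}
\|\tD(z,\cdot)-g\|=N_z^{-1}\|\alpha-N_z\chi_z\lambda\|_{W_z}.
\end{equation}
Also, $g\in\Gamma_{c_n\bar f(z)}$ means that
$N_z\int_K\hh(1+\chi)\,d\lambda\le\ell$. Our task is thus to bound the norm
on the right of (\ref{dict}) by a small multiple of $b$.

We use two classical facts. In the first, (a) is the entropy bound for VC
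classes \cite[\S2.6 and \S2.14]{VW}, and (b) is Talagrand's inequality
\cite{Tal}.

\begin{fact}\label{F1}
Let $X_1,\ldots,X_n$ be independent, not necessarily with the same law.
Let $\nu^*$ be the sum of their laws, and
$\alpha^*:=\sum_i\delta_{X_i}-\nu^*$.

(a) For each Borel set $S$, $\E\|\alpha^*\|_S\le A\sqrt{V\nu^*(S)}$.

(b) Let $Y:=\sup_\psi|\alpha^*(\psi)|$, over a pointwise separable class of
functions with $|\psi|\le1$ and $\nu^*(\psi^2)\le v$. For $x\ge2\E Y$,
$$\PP(Y\ge x)\le A\exp\Big(-\frac xA\log\Big(1+\frac{x}{v+\E Y}\Big)\Big).$$
\end{fact}
Since $(1+1/u)\log(1+u)\ge1$ for $u>0$, the two parts together give
\begin{equation}\label{bern}
\PP\Big(\|\alpha^*\|_S>A\big(\sqrt{x\nu^*(S)}+x\big)\Big)\le Ae^{-x},
\qquad x\ge V.
\end{equation}
In the second fact, (a) is Dudley's bound \cite[\S2.6]{VW}, and (b) is the
dual Sudakov inequality \cite[\S3.3]{LT} for a class whose Gaussian width
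is at most $A\sqrt V$.

\begin{fact}\label{F2}
Let $0<\delta<1$.

(a) For any probability measure, $\CC$ has a $\delta$-net in $L^1$ with at
most $(A/\delta)^{AV}$ elements.

(b) The unit ball of $L^2(K)$ is a union of at most $\exp(AV/\delta^2)$
sets of diameter at most $\delta$ for the seminorm
$\chi\mapsto\|\chi\lambda\|_K$.
\end{fact}

Define $\omega(x):=\inf_{M>0}(1/M+Me^{2M\theta_0}x)$. This function is
concave and increasing, does not depend on $n$, and tends to $0$ as
$x\downarrow0$.

\begin{lem}\label{ui}
Let $m$ be a finite positive measure. If $\chi\ge-1$,
$m(\hh(1+\chi))\le\ell$ and $|\psi|\le2$, then
$m(|\chi\psi|)\le b\,\omega\big(m(\psi^2)/N\big)$.
\end{lem}
\pf By Young's inequality,
$y\chi\le\hh(1+\chi)+e^y-1-y\le\hh(1+\chi)+y^2e^{|y|}$. Take
$y=M\theta|\psi|\,\mathrm{sign}\,\chi$, integrate, and divide by
$M\theta$. $\Box$

\subsection{Reduction to finitely many windows}
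Write
$\mathrm{osc}(z,y):=\sup_{C\in\CC}|\alpha(W_z\cap C)-\alpha(W_y\cap C)|$.

\begin{lem}\label{osc}
For each $\e>0$ there exist nonrandom sets $T\subset H$ with
$\log\#T\le\ell+o(\ell)$, and maps $\tau:H\to T$, such that for all large
$n$ we have $\sup_H|z-\tau z|_K\le\e$ and, with probability at least
$1-e^{-\ell}$,
$$\sup_{z\in H}\mathrm{osc}(z,\tau z)\le\e b.$$
\end{lem}
\pf Apply Proposition \ref{brackets} with some $t\ge1$ satisfying
$e^{t/2}\ge18\beta c_n$, and put $t_j:=2^jt$. By (\ref{flat}),
$\nu(S)\le\ell e^{-t_j/2}$ for $S\in\SSS_j$. Chernoff's inequality with
parameter $t_j/2$ then gives
$$\PP(\eta(S)\ge x)\le\exp(\ell-t_jx/2).$$
Choose $x_j:=2(\log\#\SSS_j+(j+3)\ell)/t_j$. Outside an event of
probability at most $\sum_je^{-(j+2)\ell}\le2e^{-2\ell}$, we have
$\eta(S)\le x_j$ for all $j$ and all $S\in\SSS_j$. By properties 2 and 3,
we then have for every $z\in H$
\begin{equation}\label{few}
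\mathrm{osc}(z,\tau z)\le(\eta+\nu)(W_z\sd W_{\tau z})
\le\sum_j\big(x_j+\ell e^{-t_j/2}\big)\le A\Big(\frac{\ell}{t}+d\Big).
\end{equation}
If $c_n$ is bounded, we take for $t$ a large constant. The lemma follows
from (\ref{few}) and property 1, since $\ell\le\theta_0b$ and $d=o(\ell)$.

If $c_n\to\infty$, we take $t:=2\log(18\beta c_n)$. The right side of
(\ref{few}) is $o(b)$, but $T$ may be too large, and we reduce it by
chaining. Fix an integer $k_0\ge1$, and set $k_1:=\lceil t\rceil$ and
$T_{k_1}:=T$. For $k_0\le k<k_1$, let $T_k$ be given by (\ref{net}) with
$G=2^{-k}P$. Then $\log\#T_{k_0}\le\ell+o(\ell)$, and
$\log\#T_k\le Ak\ell$ for all $k$.

Link each $y\in T_k$, $k>k_0$, to a point $y'\in T_{k-1}$ with
$|y-y'|_K\le2^{1-k}$. By Lemma \ref{cov}, the sets $W_y\setminus W_{y'}$
and $W_{y'}\setminus W_y$ have $\nu$-measure at most $2^{1-k}\beta N$.
Apply (\ref{bern}) to them, with $x=\log\#T_k+2k\ell$. Outside an event of
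probability $Ae^{-2\ell}$, the sum of the oscillations along any chain from
$T_{k_1}$ to $T_{k_0}$ is at most
$$A\sum_{k=k_0+1}^{k_1}\big(b\sqrt{\beta k2^{-k}}+k\ell\big)
\le Ab\sum_{k>k_0}\sqrt{\beta k2^{-k}}+Ak_1^2c_n^{-1/2}b.$$
The last term is $o(b)$. If $k_0$ is large, the first term is at most
$\e b/2$, and each chain has length at most $\e/2$. We conclude by
replacing $T$ with $T_{k_0}$, and $\tau z$ with the end of the chain that
starts from it. $\Box$

\subsection{A large deviation bound for one window}
The sets $\Gamma_a$ now vary with $n$, so the usual compactness argument is
not available. We replace it by duality and Maurey's sampling method. For
$y\in H$, let $\mathcal X_y$ be the convex set of functions $\chi\ge-1$
that vanish outside $W_y$ and satisfy $\nu(\hh(1+\chi))\le\ell$.

\begin{lem}\label{one}
For each $\e>0$ there exists $\gamma>0$ such that, for all large $n$ and
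all $y\in H$, with probability at least $1-e^{-(1+\gamma)\ell}$ some
$\chi\in\mathcal X_y$ satisfies $\|\alpha-\chi\nu\|_{W_y}\le5\e b$.
\end{lem}
\pf For a bounded function $\psi$ vanishing outside $W_y$, put
$\sigma(\psi):=\sup_{\chi\in\mathcal X_y}\nu(\chi\psi)$. We first show that
\begin{equation}\label{chernoff}
\PP\big(\alpha(\psi)>u\sigma(\psi)\big)\le e^{-u\ell},\qquad u\ge1.
\end{equation}
Let $\chi^s:=e^{s\psi}-1$ and $I(s):=\nu(\hh(e^{s\psi}))$ for $s\ge0$. If
$I(s)\le u\ell$, then $\chi^s/u\in\mathcal X_y$ by convexity, so that
$\nu(\chi^s\psi)\le u\sigma(\psi)$. If $I(s)=u\ell$ for some $s$, then
(\ref{chernoff}) follows from Chernoff's inequality
$$\PP\big(\alpha(\psi)>\nu(\chi^s\psi)\big)
\le\exp\big(\nu(e^{s\psi}-1-s\psi)-s\nu(\chi^s\psi)\big)=e^{-I(s)}.$$
Otherwise $I(s)<u\ell$ for all $s$, which forces $\psi\le0$ $\nu$-almost
everywhere. In that case, almost surely,
$\alpha(\psi)\le-\nu(\psi)=\lim_{s\to\infty}\nu(\chi^s\psi)\le
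u\sigma(\psi)$. This proves (\ref{chernoff}).

Fix $\delta>0$. By Fact \ref{F2}(a) there is $\CC'\subset\CC$, of
cardinality $e^{O(V)}$, such that each $C\in\CC$ satisfies
$\nu(W_y\cap(C\sd C'))<\delta N$ for some $C'\in\CC'$. Let $Y$ be the
supremum of $|\alpha(W_y\cap C)-\alpha(W_y\cap C')|$ over all pairs
$(C,C')\in\CC\times\CC'$ with this property. By Fact \ref{F1},
$\E Y=O(\sqrt{NV})=o(b)$, and for large $n$
$$\PP(Y\ge\e b)\le A\exp\Big(-\frac{\e\ell}{A\theta}
\log\Big(1+\frac{\e\theta}{2\delta}\Big)\Big).$$
The right side can only increase if $\theta$ is replaced by $\theta_0$. We
fix $\delta$ so small that it is at most $e^{-2\ell}$ for large $n$, and
that $\omega(\delta)\le\e$.

Suppose that $Y<\e b$ and that no $\chi$ has the required property. By
Lemma \ref{ui},
$$\max_{C'\in\CC'}|(\alpha-\chi\nu)(W_y\cap C')|>3\e b\quad
\text{for all }\chi\in\mathcal X_y.$$
The separation theorem in $\R^{\CC'}$ provides a convex combination $\psi$
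of the functions $\pm1_{W_y\cap C'}$ such that
$\alpha(\psi)\ge\sigma(\psi)+3\e b$.

Fix $k$ with $\omega(\beta/k)\le\e$. Draw $k$ of these signed indicators
independently, according to their weights in $\psi$. Let $\psi'$ be their
average, and write $\E'$ for the expectation over the draws. Then
$\E'\alpha(\psi')=\alpha(\psi)$ and $\E'\nu((\psi'-\psi)^2)\le\beta N/k$.
By Lemma \ref{ui} and the concavity of $\omega$,
$$\E'\sigma(\psi')\le\sigma(\psi)+\E'\sigma(\psi'-\psi)
\le\sigma(\psi)+\e b.$$
Hence some value of $\psi'$ satisfies
$\alpha(\psi')\ge\sigma(\psi')+2\e b$. As
$0\le\sigma(\psi')\le\omega(\beta)b$, this implies
$\alpha(\psi')>(1+2\gamma)\sigma(\psi')$, where
$2\gamma:=\min(1,\e/\omega(\beta))$.

The function $\psi'$ belongs to a nonrandom set of cardinality at most
$(2\#\CC')^k=e^{o(\ell)}$. By (\ref{chernoff}), the probability of failure
is at most $e^{-2\ell}+e^{-(1+2\gamma)\ell+o(\ell)}$. $\Box$

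\section{Proof of part (i) of Theorem \ref{T2}}\label{S4}
It may happen that no two windows are disjoint, so the independence
argument of the fixed dimension does not apply. We first find a prescribed
increment with probability $e^{-o(\ell)}$ by the second moment method, and
then raise this probability. Such a two-step scheme goes back to Frieze
\cite{Frieze}. Our second step uses the reverse hypercontractive inequality
of Mossel, Oleszkiewicz and Sen \cite{MOS}, in the following form.

\begin{fact}\label{F3}
Let $\mathbf Z$ be an i.i.d.\ sample and let $0<q<1$. Obtain $\mathbf Z'$
by replacing each observation, independently with probability $q$, by a
fresh copy. For all measurable sets $\mathcal G$ and $\mathcal B$,
$$\PP(\mathbf Z\in\mathcal G,\ \mathbf Z'\in\mathcal B)\ge
\big(\PP(\mathbf Z\in\mathcal G)\,\PP(\mathbf Z\in\mathcal B)\big)^{2/q}.$$
\end{fact}
The exponent does not depend on the underlying space, so the inequality
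passes from finite spaces to $\R^d$ by approximation with finite
partitions.

\subsection{Reduction to bounded targets}
Fix $0<\e<1$ and put $\bar N:=\sup_HN_z$. The targets in (i) have
$g'=1+\chi^0$ with $\bar N\int_K\hh(1+\chi^0)\,d\lambda\le\ell$. Lemma
\ref{ui}, applied to $\bar N\lambda$ on $K$, gives
$$\int_S|\chi^0|\,d\lambda\le\beta\theta\,\omega(\beta\lambda(S)),
\qquad S\subset K.$$
In particular $\lambda(|\chi^0|>M\theta)\le\beta\omega(\beta)/M$. Hence
there are constants $M\ge1$ and $0<\zeta<1$, independent of $n$ and $g$,
such that $\chi:=(1-\zeta)\chi^01_{\{|\chi^0|\le M\theta\}}$ is within
$\e\theta$ of $\chi^0$ in $L^1(K)$. This function satisfies
\begin{equation}\label{nice}
\chi\ge\zeta-1,\qquad|\chi|\le M\theta,\qquad
\bar N\int_K\hh(1+\chi)\,d\lambda\le(1-\zeta)\ell.
\end{equation}
By Fact \ref{F2}(b), the set of functions satisfying (\ref{nice}) contains
an $\e\theta$-net $\mathcal N$ for $\|\chi\lambda\|_K$, of cardinality
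$e^{O(V)}=e^{o(\ell)}$. We now fix $\chi\in\mathcal N$. All the estimates
below are uniform in $\chi$ and in $z$.

\subsection{A second moment bound}
Let $T$ be given by (\ref{pack}) with $R:=\ell/d$. By $(HD)$,
$R\to\infty$ and $\#T\ge e^{\ell-o(\ell)}$. Let $\mu$ be the law of $Z_1$,
and set $m_z:=\mu(\chi_z)$. Then $m_z=O(\theta h_n)$ and
$nm_z^2=O(h_n\ell)=o(\ell)$. For large $n$, $1+\chi_z-m_z$ is a probability
density with respect to $\mu$, bounded above by a constant and below by
$\zeta/2$. Let $\PP_z$ be the law of a sample with this density. Its
likelihood ratio is
$$\Lambda_z:=\prod_{i=1}^n\big(1+\chi_z(Z_i)-m_z\big).$$
We claim that $\PP_z(\mathcal E_z)\to1$, where
$$\mathcal E_z:=\big\{\|\alpha-\chi_z\nu\|_{W_z}\le\e b\big\}\cap
\big\{\log\Lambda_z\le(1-\zeta/2)\ell\big\}.$$
Under $\PP_z$, the mean of $\alpha$ is $(\chi_z-m_z)\nu$. Fact \ref{F1}(a)
therefore gives
$$\E_z\|\alpha-\chi_z\nu\|_{W_z}=O\big(\sqrt{NV}+h_nb\big)=o(b).$$
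Next, by Taylor's formula,
$$\hh(1+\chi_z-m_z)\le\hh(1+\chi_z)-m_z\log(1+\chi_z)+m_z^2/\zeta.$$
Integrate against $n\mu$, and use (\ref{flat}), (\ref{nice}) and
$\hh(1+\chi)\le\chi^2\le M^2\theta^2$. We obtain
$$\E_z\log\Lambda_z=n\mu\big(\hh(1+\chi_z-m_z)\big)
\le\nu\big(\hh(1+\chi_z)\big)+O(h_n\ell)\le(1-\zeta)\ell+o(\ell).$$
The variance of $\log\Lambda_z$ under $\PP_z$ is
$O(n\mu(\chi_z^2))=O(\ell)$. The claim follows from the inequalities of
Markov and Chebyshev.

For distinct $z,z'\in T$, Lemma \ref{cov} gives
$\lambda(W_z\cap W_{z'})\le e^{-R}$. Thus
$$\E\Lambda_z\Lambda_{z'}=\big(1+\mu(\chi_z\chi_{z'})-m_zm_{z'}\big)^n
\le\exp\big(\beta M^2e^{-R}\ell+o(\ell)\big)=e^{o(\ell)}.$$
The variable $X:=\sum_{z\in T}\Lambda_z1_{\mathcal E_z}$ consequently
satisfies, for large $n$,
$$\E X\ge\tfrac12\#T,\qquad
\E X^2\le e^{(1-\zeta/2)\ell}\,\#T+e^{o(\ell)}(\#T)^2
\le e^{o(\ell)}(\#T)^2.$$
Let $\mathcal G$ be the set of samples for which
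$\|\alpha-\chi_z\nu\|_{W_z}\le\e b$ for some $z\in T$. By the
Cauchy--Schwarz inequality,
\begin{equation}\label{weak}
\PP(\mathbf Z\in\mathcal G)\ge\PP(X>0)\ge e^{-o(\ell)}.
\end{equation}

\subsection{Resampling}
Let $\mathcal B$ be the set of samples for which
$\|\alpha-\chi_z\nu\|_{W_z}>3\e b$ for all $z\in T$. Construct $\mathbf Z'$
as in Fact \ref{F3} with $q:=\e/(1+\beta M)$, and let $\alpha'$ be the
corresponding centred measure.

Condition on $\mathbf Z$, suppose that $\mathbf Z\in\mathcal G$, and choose
$z\in T$ as in the definition of $\mathcal G$. Then
$\|\alpha\|_{W_z}\le(1+\beta M)b$, and in particular $\eta(W_z)=O(N)$. The
new observations are conditionally independent, the conditional mean of
their number in $W_z$ is $O(N)$, and the conditional mean of $\alpha'$ is
$(1-q)\alpha$. Apply (\ref{bern}) with $x=\gamma_1\ell$, where $\gamma_1>0$
is a small constant. With conditional probability at least
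$1-Ae^{-\gamma_1\ell}$, we get $\|\alpha'-(1-q)\alpha\|_{W_z}\le\e b$.
Since $q\|\alpha\|_{W_z}\le\e b$, this implies
$\mathbf Z'\notin\mathcal B$. Hence
$$\PP(\mathbf Z\in\mathcal G,\ \mathbf Z'\in\mathcal B)
\le Ae^{-\gamma_1\ell}.$$
Fact \ref{F3} and (\ref{weak}) now yield
$\PP(\mathbf Z\in\mathcal B)\le\exp(-q\gamma_1\ell/2+o(\ell))$.

Take a union bound over $\mathcal N$. With probability at least
$1-e^{-q\gamma_1\ell/3}$, each $\chi\in\mathcal N$ satisfies
$\|\alpha-\chi_z\nu\|_{W_z}\le3\e b$ for some $z\in T$. By (\ref{flat}),
$\|\chi_z\nu-N_z\chi_z\lambda\|_{W_z}=o(b)$. Each target $\chi^0$ is within
$2\e\theta$ of $\mathcal N$, and therefore satisfies
$$\|\alpha-N_z\chi^0_z\lambda\|_{W_z}\le(4+2\beta)\e b\quad
\text{for some }z\in T.$$
In view of (\ref{dict}), and as $\e$ is arbitrary, this proves (i). Note
that the point $z'$ in (i) can be taken in the nonrandom finite set $T$.
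$\Box$

\section{Proof of part (ii) of Theorem \ref{T2}}\label{S5}
Fix $0<\e<1/2$, and take $T$ and $\tau$ from Lemma \ref{osc}. Consider the
event on which the conclusion of that lemma holds, together with that of
Lemma \ref{one} for every $y\in T$. Its complement has probability at most
$$e^{-\ell}+e^{-(1+\gamma)\ell}\,\#T\le
e^{-\ell}+e^{-\gamma\ell+o(\ell)}.$$
On this event, let $z\in H$ and $y:=\tau z$, and take
$\chi\in\mathcal X_y$ from Lemma \ref{one}. This function vanishes outside
$W_y$, and $\nu(W_y\setminus W_z)\le\beta\e N$ by Lemma \ref{cov}. Hence,
by Lemma \ref{ui},
\begin{equation}\label{moved}
\|\alpha-\chi\nu\|_{W_z}\le\mathrm{osc}(z,y)+\|\alpha-\chi\nu\|_{W_y}
+\nu\big(|\chi|1_{W_y\setminus W_z}\big)\le\big(6\e+\omega(\beta\e)\big)b.
\end{equation}

It remains to replace $\nu$ by $N_z\lambda$. Let
$F:=\{x\in W_z:|\rho(x)-N_z|\le\e N_z\}$. By (\ref{flat}),
$\nu(W_z\setminus F)=o(N)$ uniformly in $z$. Put
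$\widetilde\chi:=(1-\e)\chi1_F$. By convexity,
$$N_z\int_{W_z}\hh(1+\widetilde\chi)\,d\lambda
\le\int_F(1-\e)N_z\,\hh(1+\chi)\,d\lambda
\le\nu\big(\hh(1+\chi)\big)\le\ell.$$
Thus $g':=1+\widetilde\chi(z+\cdot)$ defines an element $g$ of
$\Gamma_{c_n\bar f(z)}$. On $F$ we have $|\rho-(1-\e)N_z|\le4\e\rho$, so
that Lemma \ref{ui} gives
$$\int_{W_z}|\chi\rho-N_z\widetilde\chi|\,d\lambda
\le\nu\big(|\chi|1_{W_z\setminus F}\big)+4\e\,\nu(|\chi|)
\le o(b)+4\e\,\omega(\beta)b.$$
Combining this with (\ref{moved}) and (\ref{dict}), we get
$$\|\tD(z,\cdot)-g\|\le
\beta\big(6\e+\omega(\beta\e)+4\e\,\omega(\beta)+o(1)\big)\theta$$
uniformly in $z\in H$. The factor of $\theta$ is arbitrarily small when
$\e$ is small and $n$ is large. This proves (ii). $\Box$

\section{Proofs of the corollaries}\label{S6}
We return to the original scale.

\subsection{Proof of Corollary \ref{C2}}
We have $\tD(z,\R^d)=f_n(z)/\bar f(z)$. By Jensen's inequality, the total
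masses of the elements of $\Gamma_a$ form the interval $[x_-(a),x_+(a)]$.
Assertion (b) is therefore a special case of Theorem \ref{T2}.

Suppose that $c_n\to\infty$. Since $x_\pm(a)-1\sim\pm\sqrt{2/a}$ as
$a\to\infty$, part (ii) gives the upper bound in the limit stated in (a),
and hence consistency. For the lower bound, cover $H$ by a bounded number
of compact subsets, on each of which the continuous function $\bar f$
varies by a factor at most $1+\e$. For one of them, the quantity defined in
(\ref{ell}) is at least $\ell_n-O(1)$. Apply part (i) to this subset, and
let $\e\downarrow0$.

We turn to the necessity in (a). If $nh_n$ is bounded along a subsequence,
a given window is empty with probability bounded away from zero, and
consistency fails. It is thus enough to show that, along any subsequence
on which $nh_n\to\infty$ and $c_n\le a<\infty$,
\begin{equation}\label{thin}
\sup_H f_n/\bar f\ge x_+(\beta a)-o_{\PP}(1).
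\end{equation}
Enlarge the sample to size $n':=\lceil a\ell_n/h_n\rceil\ge n$, keep the
bandwidth, and call $f^*$ the resulting estimator. Theorem \ref{T2} applies
to it, since its proof never uses that the sample size equals the index of
the sequence. Let $z^*$ be the first point of the finite set $T$ of
\S\ref{S4} that maximises $f^*/\bar f$. By part (i),
$f^*(z^*)/\bar f(z^*)\ge x_+(\beta a)-o_{\PP}(1)$.

The point $z^*$ is a symmetric function of the enlarged sample. Given that
sample up to order, $nh_nf_n(z^*)$ is hypergeometric, with mean
$nh_nf^*(z^*)$ and with variance at most this mean. Chebyshev's inequality
gives (\ref{thin}). $\Box$

\subsection{Proof of Corollary \ref{C1}}
Write $d=d_n$, $y:=\log(1/h_n)$ and $w:=1/r_n-1=e^{y/d}-1$. For large $n$,
$dw\ge y\ge1$. The body $P$ is the unit ball of the norm $\sum_j|u_j|$, so
$\lambda(P)=2^d/d!$, and
$$w^d\le\lambda\big([0,w]^d+P\big)
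=\sum_{k=0}^d\binom dk w^{d-k}\frac{2^k}{k!}\le(2e^2w)^d.$$
Hence $\ell_n=d\log(dw)+O(d)$. With $x:=y/d$ we have
$dw=ye^x(1-e^{-x})/x$, and $(1-e^{-x})/x$ lies between $1/(1+x)$ and $1$.
Therefore
$$\ell_n=y+d\log y+O\big(d\log(2+y/d)\big).$$
For each $\delta>0$, $d\log(2+y/d)\le\delta y+O_\delta(d)$. This proves
(\ref{Ln}). It also shows that $(HD)$ holds, while $(Hf)$ holds with
$\beta=1$.

\medskip
\noindent\emph{Proof of (a).} If $a'<a''$, the map
$g'\mapsto1+(a'/a'')(g'-1)$ sends $\Gamma_{a'}$ into $\Gamma_{a''}$.
Consequently the Hausdorff distance between $\Gamma_{c_n}$ and $\Gamma_a$
tends to zero, whatever the dimensions. By Theorem \ref{T2}, the distance
in (a) exceeds a given $\e$ with probability at most $e^{-\gamma L_n}$, for
some $\gamma>0$ and all large $n$. Along the integers with $d_n>\log n$ we
have $L_n/\log n\to\infty$, and the Borel--Cantelli lemma applies directly.

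For the other integers, $nh_n=O(\log^2n)$. It follows that
$\log(1/h_n)\sim\log n$ and $d_n\log d_n=O(L_n)$. Group these integers into
blocks according to the pair $(k,d):=(\lfloor\log^2n\rfloor,d_n)$. There
are at most $\sqrt{k+1}$ blocks for each $k$, and $L_n\ge\sqrt k/2$ on them
when $k$ is large. Let $m$ and $m'$ be the first and last elements of a
block. For every $\gamma>0$, the sum of $e^{-\gamma L_m}$ over all blocks
is finite. Thus (a) holds along the first elements, and it remains to
compare each $n$ in a block with $m$.

As $k\to\infty$ we have $m'/m\to1$. By $(HVE1)$, $h_n/h_m\to1$ and
$0\le r_m-r_n=o(r_m/d)$, uniformly over the block. The map
$z\mapsto z':=z(1-r_m)/(1-r_n)$ is a bijection from $[0,1-r_n]^d$ onto
$[0,1-r_m]^d$. For $s\in[0,1]^d$, corresponding faces of the boxes
\begin{equation}\label{boxes}
z+r_n[0,s]\quad\text{and}\quad z'+r_m[0,s]
\end{equation}
have coordinates within $r_m-r_n$ of each other.

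Fix $0<\delta<1$. Round $z'$ and $r_ms$ down to the grid of mesh
$\delta r_m/d$, which turns the second box into a box $Q$. The number of
possible $Q$ is at most
$$\big(1+d(1/r_m-1)/\delta\big)^d(1+d/\delta)^d\le e^{AL_m}$$
for large $m$, where $A$ does not depend on $\delta$. Let $Q^+$ and $Q^-$
be obtained by moving each face of $Q$ outwards and inwards by three
meshes, with $Q^-$ possibly empty. For large $m$, both boxes in
(\ref{boxes}) lie between $Q^-$ and $Q^+$. Moreover,
$$\lambda(Q^+)\le e^6h_m,\qquad
\lambda(Q^+\setminus Q^-)\le12e^6\delta h_m.$$
The counts that define $\Delta_n(z,s)$ and $\Delta_m(z',s)$ therefore
differ by at most
$$\#\{i\le m:Z_i\in Q^+\setminus Q^-\}+\#\{m<i\le m':Z_i\in Q^+\}.$$
This is a sum of independent Bernoulli variables, with mean at most
$Aa\delta L_m$ for large $m$. It exceeds $\e L_m$ with probability at most
$(Aa\delta/\e)^{\e L_m}$. If $\delta$ is small, the sum of these
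probabilities over $Q$ is at most $e^{-L_m}$, which is summable over the
blocks. Finally, $nh_n/(mh_m)\to1$, and the increments $\Delta_m$ are
almost surely bounded. Hence
$\sup_z\|\Delta_n(z,\cdot)-\Delta_m(z',\cdot)\|\to0$ almost surely, which
proves (a).

\medskip
\noindent\emph{Proof of (b).} Under $(HVE2)$,
$L_n\sim\log n+d_n\log\log n$. This gives the first assertion and the
sufficiency in the second. If $d_n$ is not $o(\log n/\log\log n)$, then
$c_n\le a$ along a subsequence, for some $a<c$. By (\ref{thin}), with
probability tending to one along this subsequence, some increment has total
mass at least $x_+(a)-o(1)$. No element of $\Gamma_c$ has total mass above
$x_+(c)$, and $x_+(c)<x_+(a)$. The distance to $\Gamma_c$ therefore does
not tend to zero in probability. $\Box$

\end{document}
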